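# TWO-COMMODITY EQUILIBRIA ON A TWO-WAY AFFINE LINE WITH COPOSITIVE LINKS ARE PPAD-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asmuth, Eaves and Peterson proved that Lemke's algorithm finds an equilibrium on every affine transshipment network with positive semi-definite node matrices and strictly copositive link matrices. Under these hypotheses, we show that computing an exact equilibrium is PPAD-complete even when the nodes lie in a row and trade only with their neighbors. Two commodities suffice if neighbors are joined by two links, and three suffice if they are joined by one. The data are rational, are written in binary, and may be exponentially large.

**Key words.** Copositive matrices, economic equilibria, linear complementarity, PPAD, reversible computation.

**Contents.** 1. Introduction. 2. The model. 3. A register-machine formulation. 4. The main results. 5. Proofs.

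## 1. Introduction

The existence theorems of Asmuth, Eaves and Peterson [1] ask less of transport than of markets. Node matrices must be positive semi-definite, whereas link matrices need only satisfy a copositivity condition. If the link matrices are also positive semi-definite, an equilibrium can be found in polynomial time. We ask whether the weaker hypothesis remains tractable on the simplest networks, where a few commodities move along a road or are stored from one period to the next.

On a line with two commodities, only two prices and two net shipments connect the markets on the left with those on the right. We show that these four numbers can serve as the registers of a computer. As a result, such lines are as hard as arbitrary networks with arbitrarily many commodities.

The nearest results known to us concern other models. For traffic equilibria with affine, class-specific costs, Meunier and Pradeau [10] give a polynomial algorithm when the numbers of nodes and classes are fixed, and Klimm and Warode [8] prove PPAD-hardness in general. Griesbach et al. [7, Lemma 3.3] obtain hardness with two commodities by encoding a bimatrix game in costs that couple different links. In our model, each transport price depends only on the flow through its own link. Deligkas, Fearnley and Savani [5] prove hardness for polymatrix games on trees with twenty actions per player.

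We borrow the packing of bits into one real number from [5] and [11], averaging over nearby points from [4], and the undoing of a computation from Bennett [2]. Our skew-symmetric matrices act as Tellegen's gyrators [13]. The new steps are to run a four-register program on a line and to exclude equilibria that do not follow the program.

The networks are defined in Section 2 and the programs in Section 3. Section 4 states the theorems, and Section 5 contains their proofs.

## 2. The model

Each node $i$ of a directed graph has a matrix $A_i$ and an intercept vector $a_i$. Each link $s$ has a matrix $A^s$ and an intercept vector $a^s$. Vectors have one component for each commodity, and all data are rational. Link flows $z^s$ determine the node prices

$$p_i=A_i\Big(\sum_{s\text{ out of }i}z^s-\sum_{s\text{ into }i}z^s\Big)+a_i. \tag{1a}$$

The *slack* of a link $s$ from $i$ to $j$ is

$$w^s=A^sz^s+a^s-(p_j-p_i). \tag{1b}$$

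The flows form an *equilibrium* if

$$z^s\ge0,\qquad w^s\ge0,\qquad \langle z^s,w^s\rangle=0\qquad\text{for each link }s. \tag{1c}$$

As in [1], matrices may be nonsymmetric and prices may have either sign. We call a network *admissible* if every $A_i$ is positive semi-definite and every $A^s$ is strictly copositive. The latter means that $\langle z,A^sz\rangle>0$ for all nonzero $z\ge0$.

A *line* has nodes $0,\dots,n$ and a forward link from $i-1$ to $i$ for each $i\ge1$. We consider three kinds.

- A *one-way line* has no other links.
- A *two-way line* also has a backward link from $i$ to $i-1$.
- A *double line* has a second forward link from $i-1$ to $i$.

To see what copositivity permits, take a link with

$$A^s=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad a^s=\begin{pmatrix}0\\-2\end{pmatrix}.$$

Suppose that another link holds the price difference for commodity 2 at zero. Then $z_2=2(1-z_1)_+$, where $v_+=\max(v,0)$. The transport price of commodity 1 is therefore $z_1+4(1-z_1)_+$. On $[0,1]$ this price falls with volume, because commodity 1 crowds commodity 2 out of the link.

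## 3. A register-machine formulation

Throughout, $|\cdot|$ is the maximum norm, $e_1,e_2$ are the unit vectors of $\mathbb R^2$, and $\mathbf 1=e_1+e_2$. Put $\kappa(v)=\min(v_+,1)$. A *ramp* is a function

$$\varphi(v)=d+\gamma\,\kappa(\alpha v+\beta)$$

with rational coefficients and $\alpha>0$. Since $\kappa(v)=1-\kappa(1-v)$, ramps are preserved by rational affine changes of the argument and of the value.

The machine has a state $(x,y)\in\mathbb R^2\times\mathbb R^2$. An *instruction* $u\mathrel{+}=\varphi(v)$ adds a ramp of register $v$ to register $u$, where $\{u,v\}$ is one of

$$\{y_1,x_1\},\qquad\{x_1,x_2\},\qquad\{x_2,y_2\}.$$

A *program* is a finite list of instructions, and we identify it with the map of $\mathbb R^4$ that it computes. Every program has an inverse program, obtained by reversing the list and negating the ramps.

In the networks constructed below, $x$ is a price vector and $y$ is the deviation of a net shipment from a nominal level. Passing a node changes $y$, and passing to the next node changes $x$. The two ends of the line impose the conditions $y=0$ and $x+y=0$.

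## 4. The main results

We use two known facts.

**Theorem 0.**

(i) On an admissible network, Lemke's algorithm ends at an equilibrium [1, Theorem 2]. Its path can be oriented locally [14], so computing an equilibrium belongs to the class PPAD of [12].

(ii) (Chen and Deng [3].) The following problem is PPAD-complete. A Boolean circuit defines a coloring $\chi:\{0,\dots,N-1\}^2\to\{0,1,2\}$, where $N=2^\nu$. On the boundary, $\chi(i,j)$ is $1$ if $i=0$, is $2$ if $i>0$ and $j=0$, and is $0$ otherwise. Find a unit square whose corners carry all three colors.

Our results are as follows.

**Theorem 1.** Computing an exact equilibrium of an admissible two-way line with two commodities is PPAD-complete, even if every node matrix is positive definite. The same holds for double lines.

**Theorem 2.** Computing an exact equilibrium of an admissible one-way line with three commodities is PPAD-complete.

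Both rest on a simulation theorem.

**Theorem 3.** Given a program $\Phi$ and a rational $\eta\in(0,1)$, one can construct in polynomial time a network of any of the three types in Theorems 1 and 2 with the following property. In every equilibrium, the vector $x$ of the first two prices at node $0$ satisfies

$$|x'+y'|\le\eta(1+|x|),\qquad\text{where }(x',y')=\Phi(x,0).$$

To place these results, write (1a) and (1b) as $w=Mz+v$. The Lemma of [1] expresses $\langle z,Mz\rangle$ as the sum of the quadratic forms of the links and nodes. If all link matrices are positive semi-definite, so is $M$, and convex quadratic programming finds an equilibrium in polynomial time [9]. This covers every admissible network with one commodity. The number two in Theorem 1 is thus the least possible, unless all of PPAD is solvable in polynomial time.

By the same Lemma, Theorem 2 shows that linear complementarity is PPAD-hard for strictly copositive, block tridiagonal matrices with $3\times3$ blocks. For comparison, the problem is polynomial for tridiagonal P-matrices [6].

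On one-way and double lines, the transport intercepts can be taken positive. It suffices to add a large number $H$ to every component of each $a^s$, and $iH$ to every component of $a_i$. This changes no slack.

Our reductions use numbers of polynomial length but exponential magnitude. We make no claim about well-scaled data or coarse approximations. The one-way line with exactly two commodities is not settled here.

## 5. Proofs

All error propagation is handled by one estimate.

**Lemma.** Let $T_1,\dots,T_m$ be $L$-Lipschitz maps with $|T_i0|\le L$. Suppose that $\rho\le1$ and $|\xi_i-T_i\xi_{i-1}|\le\rho(1+|\xi_{i-1}|)$ for each $i$. Then

$$|\xi_m-T_m\cdots T_1\xi_0|\le\rho\,m(L+2)^m(1+|\xi_0|).$$

*Proof.* We have $1+|\xi_i|\le(L+2)(1+|\xi_{i-1}|)$. The error made at step $i$ is therefore at most $\rho(L+2)^{i-1}(1+|\xi_0|)$. The later maps multiply it by at most $L^{m-i}$. Sum over $i$. q.e.d.

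In each application, $m(L+2)^m$ has polynomial length, so a sufficiently small $\rho$ of polynomial length is available.

### Proof of Theorem 3

On a two-commodity line, let $\omega=1$ if the second link is forward and $\omega=-1$ if it is backward. Put $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**(a) Elementary steps.** We first approximate $\Phi$ by a list of steps of the following forms, where $\sigma\in\{0,1,-1\}$:

$$\begin{aligned}
&\text{(N)}&&y\mathrel{+}=\sigma Jx,\\
&\text{(L)}&&x\mathrel{+}=\sigma Jy+d,&&d\in\mathbb Q^2,\\
&\text{(H)}&&x_k\mathrel{+}=\lambda(\tau-y_j)_+,&&\lambda\ne0,\\
&\text{(R)}&&x_k\mathrel{+}=-\omega\gamma\,\kappa(\beta-\omega\alpha y_j),&&j\ne k,\quad\alpha,\gamma>0.
\end{aligned}$$

On two-commodity lines we use (H) only with $j=k$. On the one-way line we do not use (R).

The identity

$$\kappa(\alpha v+\beta)=1-\alpha\Big(\frac{1-\beta}{\alpha}-v\Big)_++\alpha\Big(\frac{-\beta}{\alpha}-v\Big)_+$$

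expresses $x_k\mathrel{+}=\varphi(y_j)$, for a nonconstant ramp, by one step (L) and a *pair* of consecutive steps (H). The two members of a pair have the same $j,k$ and opposite $\lambda$. Steps (H) will occur only in such pairs.

Up to an additive constant, (R) is the general nonconstant, nondecreasing ramp. Thus, on every type of line, we can perform $x_k\mathrel{+}=\varphi(y_j)$ whenever $j=k$ or $\varphi$ is nondecreasing.

Next, the steps (L), (N), (L) with $\sigma=1$ and $d=0$ compose to

$$W(x,y)=(Jy,Jx)=(-y_2,\,y_1,\,-x_2,\,x_1).$$

With $\sigma=-1$ they give $W^{-1}$. Performing $x_2\mathrel{+}=\varphi(y_2)$ between $W$ and $W^{-1}$ gives $y_1\mathrel{+}=\varphi(x_1)$. Performing $x_1\mathrel{+}=-\varphi(-y_1)$ there gives $y_2\mathrel{+}=\varphi(x_2)$.

The remaining instructions are $x_k\mathrel{+}=d+\gamma\kappa(\alpha x_j+\beta)$ with $j\ne k$. Let $\psi$ be the ramp that truncates to $[-1,1]$. Replace such an instruction by

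$$\begin{aligned}
y_j&\mathrel{+}=K\operatorname{sgn}(\gamma)\,\kappa(\alpha x_j+\beta),\\
x_k&\mathrel{+}=d+|\gamma|\,\psi(y_j/K),\\
y_j&\mathrel{+}=-K\operatorname{sgn}(\gamma)\,\kappa(\alpha x_j+\beta).
\end{aligned}$$

All three operations are available. They restore $y_j$ exactly, and the error in $x_k$ is at most $|\gamma||y_j|/K$. By the Lemma, a number $K$ of polynomial length gives a list $\Phi'$ of elementary steps with

$$|\Phi'(x,0)-\Phi(x,0)|\le\tfrac\eta4(1+|x|)\qquad\text{for all }x. \tag{2}$$

Insert identity steps so that the list begins with a step (N), alternates between (N) and the other forms, and ends with one of the other forms. The members of each pair are then separated by a single step (N) with $\sigma=0$.

**(b) The network.** The steps (N) become nodes $0,\dots,n-1$, and we add a last node $n$. Every other step becomes a *stage*, consisting of the links between two consecutive nodes.

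We use parameters $\varepsilon,\theta\in(0,1]$ and $Z>0$, to be fixed in this order. The letter $C$ denotes bounds that depend only on $\Phi'$, while $C_\varepsilon$ denotes bounds that may also depend on $\varepsilon$. All these bounds are computable in polynomial time, and none depends on $\theta$ or $Z$.

On the three-commodity line, each $A_i$ has zero third row and column, and each $a_i$ has zero third component. The third price is thus zero everywhere. From now on, $p_i$ and the node data refer to the first two commodities. Put $\Delta^s=p_s-p_{s-1}$.

In stage $s$, each commodity $c\in\{1,2\}$ has one designated *main flow*. Write it as $Z+o_c\zeta^s_c$, where $o_c=1$ on a forward link and $o_c=-1$ on a backward link. Put $b^s=Z(o_1,o_2)$. The net forward flow of the two commodities is then

$$b^s+y^s,\qquad y^s=\zeta^s+f^s,$$

where $f^s$ is the net contribution of their other flows. Set $b^s=y^s=0$ for $s=0$ and $s=n+1$.

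Let $S_i=\varepsilon^2I+\sigma J$ for $i<n$, with $\sigma$ taken from the corresponding step (N), and let $S_n=I$. Give node $i$ the data

$$A_i=S_i^{-1},\qquad a_i=-S_i^{-1}(b^{i+1}-b^i).$$

These matrices are positive definite, and (1a) becomes

$$y^{i+1}=y^i+S_ip_i. \tag{3}$$

In every stage, the slack of main flow $c$ will be $o_cg^s_c$, where

$$g^s=B_s\zeta^s+h^s-\Delta^s. \tag{4}$$

Here $B_s=\varepsilon I+\sigma J$ in a stage (L), and $B_s=\varepsilon I$ otherwise. The vector $h^s$ is specified below.

For a given equilibrium, put

$$V=\max_s|\zeta^s|,\qquad P=\max_i|p_i|,\qquad X=\max(V,P).$$

Call a quantity *small* if its norm is at most $C_\varepsilon\theta(1+X)$. We now define the stages, omitting the index $s$. Each formula for a flow follows directly from (1c) and holds in every equilibrium.

*Stage (L).* The first link carries both main flows. It has matrix $B$ and intercept $d-ZB\mathbf 1$, so $h=d$.

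On a two-commodity line, the second link has matrix $I/\theta$ and intercept zero. Its flow is $\theta(\omega\Delta)_+$, so $f$ is small. On the one-way line, extend the matrix to $\operatorname{diag}(B,1)$ and the intercept by zero. Then $f=0$.

*Stage (H), two commodities.* By symmetry, take $j=k=1$. The first link has flow $(Z+\zeta_1,\,t)$ and data

$$\begin{pmatrix}\varepsilon&\lambda/\theta\\|\lambda|/\theta&|\lambda|/\theta^2\end{pmatrix},\qquad\begin{pmatrix}-\varepsilon Z\\-|\lambda|(Z+\tau)/\theta\end{pmatrix}.$$

The matrix is strictly copositive, because its diagonal is positive and its off-diagonal entries have nonnegative sum. The second link has flow $(t',\,Z+\omega\zeta_2)$, matrix $\operatorname{diag}(1/\theta,\varepsilon)$ and intercept $(0,-\varepsilon Z)$. Then

$$t=\theta\big(\tau-\zeta_1+\theta\Delta_2/|\lambda|\big)_+,\qquad t'=\theta(\omega\Delta_1)_+.$$

Equation (4) holds with $h=(\lambda t/\theta)e_1$, and $f=(\omega t',t)$.

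*Stage (H), three commodities.* Put $\ell=e_j+\theta e_k$. The link has flow $(Z\mathbf 1+\zeta,\,t)$ and data

$$\begin{pmatrix}\varepsilon I&\operatorname{sgn}(\lambda)\theta e_k\\\ell^{T}&\theta/|\lambda|\end{pmatrix},\qquad\begin{pmatrix}-\varepsilon Z\mathbf 1\\-\tau-Z\langle\ell,\mathbf 1\rangle\end{pmatrix}.$$

The matrix is strictly copositive, because $\ell+\operatorname{sgn}(\lambda)\theta e_k\ge0$. Here

$$t=\frac{|\lambda|}{\theta}\big(\tau-\langle\ell,\zeta\rangle\big)_+,\qquad h=\operatorname{sgn}(\lambda)\theta t\,e_k,\qquad f=0.$$

In both versions of stage (H), therefore,

$$h=\lambda(\tau-\zeta_j)_+e_k+\text{small},\qquad f\text{ is small}. \tag{5}$$

*Stage (R).* By symmetry, take $j=1$ and $k=2$. The first link is that of stage (L) with $\sigma=0$ and $d=0$, so $h=0$. The second link has flow $t=(t_1,t_2)$ and data

$$\begin{pmatrix}1/\theta&0\\\gamma\alpha/(\varepsilon\theta)^2&1/\theta\end{pmatrix},\qquad\begin{pmatrix}-\varepsilon(1-\beta)/\alpha\\-\gamma/(\varepsilon\theta)\end{pmatrix}.$$

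This matrix is also strictly copositive. We find

$$t_1=\theta\Big(\frac{\varepsilon(1-\beta)}\alpha+\omega\Delta_1\Big)_+,$$

$$t_2=\Big(\frac\gamma\varepsilon+\theta\omega\Delta_2-\frac\gamma\varepsilon\Big(1-\beta+\frac{\omega\alpha\Delta_1}\varepsilon\Big)_+\Big)_+.$$

Since $(1-(1-v)_+)_+=\kappa(v)$, this gives

$$f=\omega t=\frac{\omega\gamma}{\varepsilon}\,\kappa\Big(\beta-\frac{\omega\alpha\Delta_1}\varepsilon\Big)e_2+\text{small}. \tag{6}$$

The network is now defined, and it is admissible.

**(c) No main flow vanishes.** We bound $X$ independently of $Z$.

Complementarity for a main flow gives $\zeta^s_cg^s_c=-Zo_cg^s_c\le0$. Summation by parts in (3) gives

$$\sum_s\langle y^s,\Delta^s\rangle=-\sum_i\langle p_i,S_ip_i\rangle.$$

Now sum the inequalities $\langle\zeta^s,g^s\rangle\le0$, using (4) and the skew-symmetry of $J$. The result is

$$\varepsilon V^2+\varepsilon^2P^2\le-\sum_s\langle\zeta^s,h^s\rangle-\sum_s\langle f^s,\Delta^s\rangle. \tag{7}$$

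Every $f^s$ is bounded by $C_\varepsilon(1+\theta X)$, and $h^s$ is constant except in stages (H).

Consider a pair of stages (H), numbered $s$ and $s+1$, and put $D=|\zeta^{s+1}-\zeta^s|$. The node between them has $S_s=\varepsilon^2I$. Hence (3) and (5) give $D\le\varepsilon^2P+\text{small}$. Because the two stages have opposite $\lambda$, (5) also gives

$$|h^s+h^{s+1}|\le C(1+D)+\text{small},\qquad|h^{s+1}|\le C(1+V)+\text{small}.$$

Their contribution to the first sum in (7) is

$$\langle\zeta^s,h^s+h^{s+1}\rangle+\langle\zeta^{s+1}-\zeta^s,h^{s+1}\rangle.$$

Adding all contributions, we obtain

$$\varepsilon V^2+\varepsilon^2P^2\le C\varepsilon^2VP+C_\varepsilon(1+X+\theta X^2). \tag{8}$$

Require $C^2\varepsilon\le1$. Then $C\varepsilon^2VP$ is at most half of the left side of (8), so

$$\tfrac12\varepsilon^2X^2\le C_\varepsilon(1+X+\theta X^2).$$

Require next that $C_\varepsilon\theta\le\varepsilon^2/4$. It follows that

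$$X\le X_0:=\max(1,\,8C_\varepsilon/\varepsilon^2).$$

This bound depends on neither $\theta$ nor $Z$. Take $Z>X_0$. Then every main flow is positive in every equilibrium, and so every $g^s$ is zero.

**(d) The equilibrium follows the program.** We now have $\Delta=B\zeta+h$ in each stage.

In stages (L) and (H), $\zeta-y$ is small. In stage (R), we have $\Delta=\varepsilon(y-f)$. Equation (6) gives first $\Delta_1=\varepsilon y_1+\text{small}$, and then

$$\Delta_2=\varepsilon y_2-\omega\gamma\,\kappa(\beta-\omega\alpha y_1)+\text{small}.$$

In every stage, then, $\Delta$ differs from the increment prescribed by its elementary step by $\varepsilon y$ plus a small quantity. Since $X\le X_0$, we can choose $\theta$ so that this small quantity has norm at most $\varepsilon$.

Together with (3), this shows that the states

$$(p_0,0),\ (p_0,y^1),\ (p_1,y^1),\ (p_1,y^2),\ \dots,\ (p_n,y^n)$$

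satisfy the hypothesis of the Lemma for the steps of $\Phi'$, with $\rho=\varepsilon$. Those steps do not depend on $\varepsilon$. We may therefore choose $\varepsilon$ at the outset so that, in addition,

$$|(p_n,y^n)-\Phi'(p_0,0)|\le\tfrac\eta4(1+|p_0|).$$

At node $n$, equation (3) reads $p_n+y^n=0$. With (2), this proves the asserted inequality. Each of $K,\varepsilon,\theta,Z$ has polynomial length. q.e.d.

### Proof of Theorems 1 and 2

Membership in PPAD is Theorem 0(i). For hardness, take a coloring $\chi$ as in Theorem 0(ii). Extend it to $\mathbb Z^2$ by giving a point outside the grid color $1$ if $i\le0$, color $2$ if $i>0\ge j$, and color $0$ otherwise. This creates no new three-colored unit square.

For $x\in\mathbb R^2$, consider the thirty *samples* $x+(\mu/30)\mathbf 1$, where $\mu=0,\dots,29$. The color of a sample is that of its coordinatewise integer part. A sample is *good* if both of its fractional parts are at most $59/60$. Each coordinate spoils at most one sample, so at least 28 are good.

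**(a) Testing a color with erasures.** Fix $\mu$ and $c\in\{1,2\}$, and write

$$u=x_c,\qquad v=x_{3-c},\qquad r=y_{3-c}.$$

For the moment, allow erasures such as $r:=0$ in addition to instructions. We construct a routine $\Pi$ on $u,v,r$ with the following property. If $x\in[-2,N+1]^2$ and sample $\mu$ is good, then $\Pi$ ends with $u=1$ if the sample has color $c$, and with $u=0$ otherwise.

For an integer $\tau$, let $[v\ge\tau]$ denote the ramp $\kappa(60(v-\tau)+1)$. It gives the correct truth value whenever the fractional part of $v$ is at most $59/60$. A linear function on a known bounded interval also agrees there with a ramp, so we use such functions freely.

Begin by erasing $r$ and adding $2+\mu/30$ to both $u$ and $v$. These two registers now lie in $[0,2^{\nu+3})$. We store the bits of their integer parts as ternary digits of $r$. In each round below, $l$ denotes the lowest unused ternary place.

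For $i=\nu+2,\dots,0$, perform

$$r\mathrel{+}=3^l[v\ge2^i],\qquad v\mathrel{+}=-2^i[r\ge3^l].$$

The second test recovers the bit just stored, since the lower places sum to less than $3^l$. Erase $v$. Then, for $i=\nu+2,\dots,0$, perform

$$v\mathrel{+}=[u\ge2^i],\qquad u\mathrel{+}=-2^iv,\qquad r\mathrel{+}=3^lv,\qquad v:=0.$$

Finally erase $u$.

When $u=v=0$, we can test any digit $i$ of $r$ without changing $r$. Copy $r$ into $v$, copy $v$ into $u$, and erase $v$. For each used place $i'>i$, in decreasing order, perform the following twice:

$$v\mathrel{+}=[u\ge3^{i'}],\qquad u\mathrel{+}=-3^{i'}v,\qquad v:=0.$$

Then perform $v\mathrel{+}=1-[u\ge3^i]$ and erase $u$. Now $v=1$ if digit $i$ is zero, and $v=0$ otherwise.

Take a circuit of NAND gates that decides from the stored bits whether the color differs from $c$. Regard a nonzero digit as "true", and give each gate in turn a new place $l$. For each of the gate's two inputs, test its digit, add $3^lv$ to $r$, and erase $v$. The new digit counts the false inputs, so it represents their NAND.

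To finish, test the output digit and add $v$ to $u$. This completes $\Pi$, which has polynomial size.

**(b) Removing the erasures.** Replace each erasure by multiplication of that register by $\delta>0$. By the Lemma, some $\delta$ of polynomial length changes the final value of $u$ by at most $0.01$, for all initial states of norm at most $N+1$.

If $E$ is a positive diagonal scaling and $T$ is an instruction, then $E^{-1}TE$ is an instruction on the same registers. We may therefore move all the scalings to the end, keeping the coefficients of polynomial length. What precedes them is a program $\Psi$ on $u,v,r$. Let $\lambda$ be the final scale factor of $u$.

Define a *vote* to be the program

$$\Psi,\qquad y_c\mathrel{+}=-\tfrac1{30}\kappa(\lambda x_c),\qquad\Psi^{-1}.$$

The program $\Psi$ does not involve $y_c$. So, on every state, the vote lowers $y_c$ by an amount in $[0,1/30]$ and restores the other registers exactly.

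Suppose moreover that $x\in[-2,N+1]^2$, that $|y_{3-c}|\le1$, and that sample $\mu$ is good. Then thirty times this amount is within $0.01$ of the indicator that the sample has color $c$.

**(c) The reduction.** Let $\pi$ be the ramp that truncates to $[-1,N]$. Let $\Phi$ consist of all sixty votes, followed by $y_c\mathrel{+}=\frac13-\pi(x_c)$ for $c=1,2$. Starting from $y=0$, we have $|y|\le1$ throughout the voting. For every $x$,

$$\Phi(x,0)=(x,y),\qquad y_c=\tfrac13-F_c-\pi(x_c),$$

where $F_c\in[0,1]$ is the total vote for color $c$.

Apply Theorem 3 with $\eta=1/(200(N+2))$, and take $x$ from any equilibrium. Since $|y|\le N+1$ and $|x+y|\le\eta(1+|x|)$, we get $1+|x|\le2(N+2)$. Hence

$$\big|x_c-\pi(x_c)-(F_c-\tfrac13)\big|\le0.01\qquad(c=1,2). \tag{9}$$

In particular, $x\in[-2,N+1]^2$, so all good samples vote correctly. Let $n_c$ be the number of good samples of color $c$. Then $n_0+n_1+n_2\ge28$, and

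$$\frac{n_c}{30}-0.01\le F_c\le\frac{n_c+2}{30}+0.01\qquad(c=1,2).$$

Combining this with (9) gives

$$x_c\le N\ \Rightarrow\ n_c\le10,\qquad\qquad x_c\ge-1\ \Rightarrow\ n_c\ge8. \tag{10}$$

If $x_1<-1$, then $n_1\ge28$. If $x_1>N$, then $n_1=0$. Both contradict (10), so $-1\le x_1\le N$ and $8\le n_1\le10$.

If $x_2<-1$, then $n_0=0$ and hence $n_2\ge18$. If $x_2>N$, then $n_2=0$. Again both contradict (10), so $8\le n_2\le10$. It follows that $n_0\ge8$.

All three colors thus occur among the samples. Their integer parts are corners of the unit square with lower left corner $\lfloor x\rfloor$, so that square solves the coloring problem. q.e.d.
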